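# Accelerated Information Gradient flows without geodesic convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Li proved that the Wasserstein accelerated information gradient (AIG) flow converges at the rate $e^{-\sqrt\beta t}$ when the objective is $\beta$-strongly convex on the whole probability space. We show that strong convexity is needed only at the minimizer and at spatial infinity. This holds for the Kullback–Leibler (KL) divergence and for mean-field free energies with a single critical point, under both the Wasserstein and the Kalman–Wasserstein metric. For the KL divergence, the convexity constant at the minimizer is the spectral gap $\beta_*$ of the target, so acceleration persists for multimodal targets. For every finite mixture of unit Gaussians, the suitably damped Wasserstein flow converges with any exponent below $\sqrt{2\beta_*}$, uniformly in the initial density, and no constant damping exceeds $2\sqrt{\beta_*}$. The solutions need not be smooth. The main tool is a local HWI inequality in which the spectral gap replaces the curvature bound.

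## 1. Introduction

Sampling from a density $\pi=e^{-f}$ can be posed as minimizing the KL divergence over probability densities. The Wasserstein gradient flow of this problem is the law of the overdamped Langevin dynamics. Its convergence exponent is at most $2\beta_*$, where $\beta_*$ is the spectral gap of $\pi$. For multimodal targets, $\beta_*$ is exponentially small in the height of the barrier between modes.

Momentum is the classical remedy for a small gap. Wang and Li [26] define AIG flows as damped Hamiltonian flows for four information metrics. For the Wasserstein and Fisher–Rao metrics, their main theorem gives the rate $e^{-\sqrt\beta t}$ under $\beta$-strong geodesic convexity and $t^{-2}$ under convexity. They leave the other metrics open. Related flows are analyzed in [7, 8, 22], and more recent accelerated methods in [18, 23, 24]. To our knowledge, all accelerated rates in these works rest on convexity.

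The situation is similar for underdamped Langevin dynamics. Lu [16] and Monmarché [17] obtain square-root rates in entropy from convexity together with a functional inequality. Semiconvex potentials are treated in [6, 11, 15]. If only $\nabla^2f\succeq-LI$, the $L^2$ exponent of [6] has order $\beta_*/\sqrt{\beta_*+L}$, and the square-root gain is lost. This leads to two questions. *Does the AIG flow accelerate when the target is not log-concave? Does it accelerate under the Kalman–Wasserstein metric?*

In this paper we answer both questions affirmatively at the level of the convergence exponent. We replace the global convexity constant in [26] by the minimum of two numbers: the bottom of the Hessian at the minimizer, and the convexity of $f$ over long distances. We also prove a converse which, for multimodal targets such as Gaussian mixtures, identifies the exponent exactly over a range of dampings.

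In Euclidean space, local acceleration without convexity follows from second-order expansion at the minimizer [13, 14, 21]. That argument is unavailable here, because the entropy is not even continuous in the Wasserstein distance and the flow may form shocks. We use a new transport inequality instead.

Section 2 reviews accelerated flows. Section 3 introduces the objectives and the notion of solution. Section 4 states the convergence results and derives them from four propositions. The remaining proofs are in the appendices.

## 2. Reviews

### 2.1 Accelerated gradient flows in Euclidean space

Consider $\ddot x+\alpha\dot x+\nabla f(x)=0$ with constant damping $\alpha>0$. Aujol, Dossal and Rondepierre [2] study it under the inequality
$$\langle\nabla f(x),x-x^*\rangle\ge f(x)-f(x^*)+\tfrac\beta2|x-x^*|^2. \tag{1}$$
They show that $f(x_t)-f(x^*)$ decays with the exponent
$$\Gamma(\alpha,\beta)=\begin{cases}2\alpha/3,&\alpha^2\le 9\beta/2,\\ \alpha-\sqrt{\alpha^2-4\beta},&\alpha^2\ge9\beta/2.\end{cases}$$
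In particular, $\Gamma(2\sqrt\beta,\beta)=\frac43\sqrt\beta$. The maximum over $\alpha$ is $\sqrt{2\beta}$, attained at $\alpha=3\sqrt{\beta/2}$.

### 2.2 Metrics and accelerated flows in probability space

We work on the space $\mathcal P_2(\mathbb R^n)$ with the Wasserstein distance $W_2$. Both metrics of interest have the form
$$G(\rho)^{-1}\Phi=-\nabla\cdot(\rho P(\rho)\nabla\Phi),$$
where $P(\rho)$ is a positive definite matrix. Put $P_t=P(\rho_t)$, $u=P_t\nabla\Phi_t$, $j=\rho u$ and $\Pi=\rho\,u\otimes u$. The particle equations in [26, Section 3] then read
$$\partial_t\rho+\nabla\cdot j=0,\qquad \partial_tj+\nabla\cdot\Pi+\alpha j+P_t\,\rho\nabla\frac{\delta E}{\delta\rho}=\rho F_t. \tag{AIG}$$

**Example 1 (W-AIG flow).** For the Wasserstein metric, $P=I$ and $F_t=0$.

**Example 2 (KW-AIG flow).** For the Kalman–Wasserstein metric, $P(\rho)=\operatorname{Cov}(\rho)+\lambda I$ with $\lambda\ge0$. Writing $m_t$ for the mean of $\rho_t$,
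$$F_t=\dot P_tP_t^{-1}u-\Pi_t(\mathbb R^n)P_t^{-1}(x-m_t),\qquad \dot P_t=\int\big[(x-m_t)\otimes u+u\otimes(x-m_t)\big]\rho_t .$$

## 3. AIG flows for nonconvex objectives

Let $\pi=e^{-f}$ be a probability density and let $k$ be a symmetric kernel. We consider
$$E(\rho)=\mathrm{D_{KL}}(\rho\|\pi)+\frac12\iint k(x,y)\,(\rho-\pi)(dx)\,(\rho-\pi)(dy). \tag{2}$$
The sampling problem is the case $k=0$. Set $f_\rho=f+\int k(\cdot,y)(\rho-\pi)(dy)$, so that $\rho\nabla\frac{\delta E}{\delta\rho}=\nabla\rho+\rho\nabla f_\rho$. We call $\rho$ *critical* if this expression vanishes.

The second derivative of $s\mapsto E((\mathrm{Id}+sv)_\#\pi)$ at $s=0$ is
$$\mathcal Q(v)=\int\big[\operatorname{tr}((\nabla v)^2)+v^T\nabla^2f\,v\big]\pi+U(v),\qquad U(v)=\iint v(x)^T\nabla_x\nabla_yk(x,y)\,v(y)\,\pi(dx)\pi(dy).$$
With $P_*=P(\pi)$, the convexity constants at the minimizer and at infinity are
$$\beta_*=\inf_{0\ne\phi\in C_c^\infty}\frac{\mathcal Q(P_*\nabla\phi)}{\int\nabla\phi^TP_*\nabla\phi\,\pi},\qquad \beta_\infty=\liminf_{|x-y|\to\infty}\frac{\langle\nabla f(x)-\nabla f(y),x-y\rangle}{\langle P_*^{-1}(x-y),x-y\rangle}.$$
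For $k=0$, integration by parts gives $\mathcal Q(v)=\int(\nabla\cdot(\pi v))^2/\pi$. Hence $\beta_*$ is then the spectral gap of $-\pi^{-1}\nabla\cdot(\pi P_*\nabla)$ on $L^2(\pi)$.

**Assumption 1.**

- (a) $f$ is smooth, $\nabla^2f$ is bounded, and $\beta_\infty>0$.
- (b) $k$ is smooth, and its derivatives of orders $0$ to $3$ are bounded.
- (c) $E\ge0$, the only critical density is $\pi$, and $\beta_*>0$.

Condition (c) is automatic if $k=0$, or more generally if $k$ is positive semidefinite. Indeed, a critical density $\sigma\propto e^{-f_\sigma}$ then satisfies $\int(\sigma-\pi)\log(\sigma/\pi)\le0$, so $\sigma=\pi$. Moreover, (a) implies a positive spectral gap (Appendix A.1).

**Example 3 (Gaussian mixtures).** Let $\pi$ be a finite mixture of densities $\mathcal N(a_i,I)$, with $k=0$ and $P=I$. Then $\nabla f(x)-x$ and $\nabla^2f$ are bounded, so $\beta_\infty=1$. Linear test functions in the Poincaré inequality give $\beta_*\le1$. For two equal components at $\pm a$, the gap is $\beta_*=e^{-(1+o(1))|a|^2/2}$ as $|a|\to\infty$.

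**Example 4 (Mean-field free energies).** The functional $\int\rho\log\rho+\int V\rho+\frac12\iint k\,\rho\rho$, minus its minimum, has the form (2) with $\pi$ its minimizer.

System (AIG) is a damped isothermal Euler system, so we do not assume that its solutions are smooth. We use a class in the spirit of [5].

**Definition 1.** A *dissipative solution* consists of a curve $\rho\in C([0,\infty);\mathcal P_2)$, momenta $j_t=\rho_tu_t$, symmetric matrix-valued measures $\Pi_t\succeq\rho_tu_t\otimes u_t$, and numbers $K_t\ge\frac12\operatorname{tr}(P_t^{-1}\Pi_t(\mathbb R^n))$, all measurable in $t$. We require that $H=K+E(\rho)$ is essentially bounded, and that (AIG) and
$$\dot H\le-2\alpha K \tag{3}$$
hold in distributions for $t>0$.

We take $H$ right-continuous and write $H_0=H(0)$. Lower semicontinuity gives $E(\rho_t)\le H(t)$ for every $t$. The classical solutions considered in [26] belong to this class. They start from rest, so $H_0=E(\rho_0)$. Weak solutions satisfying the energy inequality also belong to it.

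**Proposition 1.** *Let $k=0$ and let Assumption 1 hold. For every $\rho_0$ with $E(\rho_0)<\infty$ and every $\eta>0$, the W-AIG flow has a dissipative solution with initial density $\rho_0$, zero initial momentum, and $H_0\le E(\rho_0)+\eta$.*

On a set $\{E\le h\}$, the second moment and $\int\rho\log\rho$ are bounded above. Since Gaussians maximize entropy at fixed covariance, $\det\operatorname{Cov}(\rho)$ is bounded away from zero there. Thus $P$ and $P^{-1}$ are bounded on this set, and $P$ is $W_2$-Lipschitz. Every solution with $H_0\le h$ therefore satisfies
$$\operatorname{tr}\Pi_t(\mathbb R^n)+\|F_t\|_{L^2(\rho_t)}\le c(h)K_t. \tag{4}$$
In addition, $t\mapsto\rho_t$ is $W_2$-Lipschitz, with speed at most $\|u_t\|_{L^2(\rho_t)}$ [1, Theorem 8.3.1]. We use nothing else about $P$ and $F$.

## 4. Convergence rate analysis

**Theorem 1.** *Let Assumption 1 hold and set $\beta=\min(\beta_*,\beta_\infty)$. Let $\alpha>0$ and $0<\gamma<\Gamma(\alpha,\beta)$. Then every dissipative solution of the W-AIG flow or the KW-AIG flow satisfies*
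$$E(\rho_t)\le C\,H_0\,e^{-\gamma t},\qquad t\ge0. \tag{5}$$
*For the W-AIG flow, $C$ depends only on $f,k,\alpha,\gamma$. For the KW-AIG flow, it depends also on $\lambda$ and on an upper bound for $H_0$.*

**Theorem 2.** *Let $k=0$ and let Assumption 1 hold. Suppose that (5) holds, with one constant $C$, for all dissipative solutions of the W-AIG flow with $H_0\le1$. Then*
$$\gamma\le\alpha-\operatorname{Re}\sqrt{\alpha^2-4\beta_*}\le2\sqrt{\beta_*}.$$

**Remark 1.** With the damping $\alpha=2\sqrt\beta$ of [26], Theorem 1 gives every exponent below $\frac43\sqrt\beta$. If (2) is $\beta_0$-strongly convex for the Wasserstein metric, then $\beta\ge\beta_0$, so the rate of [26] is recovered for these objectives. For two well-separated Gaussians the global convexity constant is negative and [26] does not apply. Theorem 1 gives the exponent $e^{-(1+o(1))|a|^2/4}$, against $e^{-(1+o(1))|a|^2/2}$ for the gradient flow.

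**Remark 2.** Consider the W-AIG flow with $k=0$ and $\beta_*\le\beta_\infty$, as in Example 3. For each such target and each $\alpha\ge3\sqrt{\beta_*/2}$, the supremum of the exponents in (5) is exactly $\Gamma(\alpha,\beta_*)$. For smaller $\alpha$, the two theorems differ by a factor of at most $3/2$.

**Remark 3.** For the KW-AIG flow with $\lambda=0$, the constant $\beta$ is affine invariant. It equals $1$ for the KL divergence to any Gaussian.

No bound of the form (5) holds for the KL divergence under the other two metrics of [26]. The Fisher–Rao flow cannot create mass where $\rho_0$ vanishes. Under a Stein metric with bounded kernel, particles have speed $O(\sqrt{H_0})$. A mass $R^{-2}$ placed at distance $R$ then keeps the divergence of order one for a time of order $R$.

**Remark 4.** The constant $C$ comes from a compactness argument and may be large. Theorem 1 controls the exponent, but it gives no explicit time to reach a fixed accuracy. The result of [26] has an explicit constant and also covers strongly convex objectives that are not of the form (2).

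We turn to the proof. The substitution $x\mapsto P_*^{-1/2}x$ preserves the form of (AIG), Definition 1, the bounds (4), and the numbers $\beta_*,\beta_\infty$. It replaces $P$ by $P_*^{-1/2}PP_*^{-1/2}$. **We therefore assume $P_*=I$ from now on.** The letter $c$ denotes positive constants that may change from line to line.

Write $W=W_2(\rho,\pi)$ and $w=W^2/2$. Call a density $\rho\in\mathcal P_2$ *regular* if it is smooth and positive and $\int|\nabla\rho|^2/\rho<\infty$. For such $\rho$, let $T$ be the optimal map from $\rho$ to $\pi$. For a symmetric matrix $P$, set
$$J_P(\rho)=\int\big\langle P(\nabla\rho+\rho\nabla f_\rho),\,x-T(x)\big\rangle\,dx .$$
The quantity $J_I$ is the analogue of the left side of (1), and is the dissipation functional studied in [4]. The HWI inequality of Otto and Villani [19] comes from the bound $J_I\ge E+\beta_0w$, where $\beta_0$ is the global convexity constant. Our key estimate replaces $\beta_0$ by $\beta$ near $\pi$, up to an arbitrarily small loss.

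**Proposition 2 (Local HWI inequality).** *Let $0<b<\beta$ and $0<\varepsilon<1$. There are $r_0>0$ and $A_0\ge1$ such that the following hold for every regular $\rho$.*

*(i) If $W\le r_0$ and $\|P-I\|\le r_0$, then $E\ge bw$ and $J_P\ge(1-\varepsilon)E+bw$.*

*(ii) Without restriction on $W$, $E\ge bw-A_0$ and $J_I\ge E+bw-A_0$.*

Part (i) requires no bound on $\rho/\pi$, nor even that $E(\rho)$ be small. This allows us to use it along weak solutions.

**Proposition 3.** *Let $b,\varepsilon$ be as above and let $h>0$. There is $r>0$ such that every dissipative solution with $H_0\le h$ satisfies*
$$\begin{gathered}\ddot w+\alpha\dot w\le2(1+\varepsilon)K-(1-\varepsilon)E-bw+A,\\ bw\le E+A,\qquad \dot w^2\le4(1+\varepsilon)Kw\end{gathered} \tag{6}$$
*with $A=0$, on every open time interval where $W<2r$. For the W-AIG flow, (6) also holds on $(0,\infty)$ with $A=A_0$, for any $H_0$. The three inequalities hold in distributions, everywhere, and almost everywhere, respectively.*

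The next step uses a Lyapunov function of the type found in [2, 7, 26].

**Proposition 4.** *Let $0<\gamma<\Gamma(\alpha,\beta)$. There are $b\in(0,\beta)$, $\varepsilon\in(0,1)$ and $c_1\ge1$, depending only on $\alpha,\beta,\gamma$, with the following property. If (3) and (6) hold on $(t_0,t_1)$ with some $A\ge0$, then*
$$H(t)\le c_1\big(e^{-\gamma(t-t_0)}H(t_0)+A\big),\qquad t_0\le t<t_1.$$

*Proof.* Put $a=(\alpha-\gamma/2)/(1+\varepsilon)$, $d=a(\alpha-\gamma)$ and
$$\mathcal E=H+a\dot w+dw .$$
We choose $\varepsilon$ and $b$ so that
$$\gamma<a(1-\varepsilon),\qquad \gamma d<\big(a(2-\varepsilon)-\gamma\big)b,\qquad(1+\varepsilon)^2a^2<d+b. \tag{7}$$
At $\varepsilon=0$ and $b=\beta$, the first condition reads $\gamma<2\alpha/3$, and the other two both read $\gamma(\alpha-\gamma/2)<2\beta$. Together these say $\gamma<\Gamma(\alpha,\beta)$. So (7) holds for small $\varepsilon>0$ and $b$ close to $\beta$.

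By (3) and (6), the coefficients of $K$ and $\dot w$ cancel in
$$\dot{\mathcal E}+\gamma\mathcal E\le-\big(a(1-\varepsilon)-\gamma\big)E+(\gamma d-ab)w+aA .$$
The right side is at most $cA$, by $E\ge bw-A$ and the first two conditions in (7). Next,
$$a|\dot w|\le \frac{K}{1+\varepsilon}+(1+\varepsilon)^2a^2w .$$
With the third condition, this gives $c^{-1}H-cA\le\mathcal E\le c(H+A)$. Integrating the distributional inequality for $e^{\gamma t}\mathcal E$ proves the claim for almost every pair of times. Right-continuity of $H$ gives the rest. ∎

Finally, a solution that dissipates little energy must be close to $\pi$.

**Proposition 5.** *For all $h,r,\ell>0$ there is $\delta>0$ with the following property. If a dissipative solution has $H_0\le h$ and $\int_s^{s+\ell}K\,dt\le\delta$, then $W<r$ on $[s,s+\ell]$.*

**Proof of Theorem 1.** Take $b,\varepsilon,c_1$ from Proposition 4.

First suppose $H_0\le h$, for either metric. Take $r$ from Proposition 3, choose $\ell$ with $c_1e^{-\gamma\ell}h<br^2/2$, and take $\delta$ from Proposition 5. By (3), $\int_0^\infty K\,dt\le h/(2\alpha)$. Hence some window $[s,s+\ell]$ with $s\le s_0:=\ell h/(2\alpha\delta)$ has $\int_s^{s+\ell} K\,dt\le\delta$. On this window $W<r$.

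Suppose $W$ reaches $r$ later, and let $t_1>s+\ell$ be the first such time. Propositions 3 and 4 give
$$br^2/2\le E(\rho_{t_1})\le H(s+\ell)\le c_1e^{-\gamma\ell}h<br^2/2,$$
which is impossible. So (6) holds with $A=0$ on $(s,\infty)$. Since $H$ is nonincreasing,
$$H(t)\le c_1e^{\gamma s_0}H_0e^{-\gamma t},\qquad t\ge0. \tag{8}$$
This proves the statement for the KW-AIG flow.

For the W-AIG flow it remains to remove the dependence on $h$. If $H_0\le A_0$, use (8). Otherwise put $t_2=\gamma^{-1}\log(H_0/A_0)$. Proposition 4 with $A=A_0$ gives $H(t)\le2c_1H_0e^{-\gamma t}$ for $t\le t_2$. In particular, $H(t_2)\le2c_1A_0$. Now apply (8) to the solution started at $t_2$, with $h=2c_1A_0$. ∎

## 5. Conclusion

For the objectives (2), the W-AIG and KW-AIG flows accelerate without geodesic convexity. It suffices to have convexity at the minimizer and at infinity. For Gaussian mixtures, the best W-AIG exponent lies between $\sqrt{2\beta_*}$ and $2\sqrt{\beta_*}$. Natural next steps are an explicit bound on the prefactor, the exact exponent for small damping, and a particle algorithm that retains the rate.

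## Appendix A. Proof of Proposition 2

### A.1 Preparations

Let $B(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$, so that $|B(x,y)|\le c|x-y|^2$. For every $b''<\beta_\infty$ we have
$$\langle\nabla f(y+z)-\nabla f(y),z\rangle\ge b''|z|^2-c|z|\qquad\text{for all }y,z.$$
Integrating along segments shows that for every $b'<\beta_\infty$ there is $R$ with
$$B(x,y)\ge\tfrac{b'}2|x-y|^2\qquad\text{whenever }|x-y|\ge R. \tag{9}$$

The field $\nu(y)=y/\sqrt{1+|y|^2}$ satisfies $\nu\cdot\nabla f\ge c^{-1}|y|-c$. For compactly supported $g$ we have $\int g\,\nu\cdot\nabla f\,\pi=\int\nabla\cdot(g\nu)\,\pi$. With a cutoff, it follows that
$$\int|y|\,g\,\pi\le c\int(g+|\nabla g|)\,\pi,\qquad 0\le g\in W^{1,1}(\pi).$$
Together with Rellich's theorem, this makes the embedding $W^{1,1}(\pi)\subset L^1(\pi)$ compact. Applied to $g^2$, it makes $H^1(\pi)\subset L^2(\pi)$ compact. Hence $\mathcal L=-\Delta+\nabla f\cdot\nabla$ has discrete spectrum, and $\pi$ satisfies a Poincaré inequality.

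If $v\in H^1(\pi;\mathbb R^n)$ has a symmetric gradient, then $v=\nabla\phi$, and $\phi\in H^2(\pi)$ by the Poincaré inequality. Cutoff and mollification approximate $\phi$ in $H^2(\pi)$ by functions in $C_c^\infty$. Therefore
$$\mathcal Q(v)\ge\beta_*\|v\|_{L^2(\pi)}^2 . \tag{10}$$

### A.2 Transport identities

Let $\rho$ be regular. The optimal map between two smooth positive densities on $\mathbb R^n$ is a smooth diffeomorphism [10]. Write $T^{-1}=\mathrm{Id}+\xi$ and $M=\nabla\xi$. Then $M$ is symmetric, $M\succ-I$, and $\|\xi\|_{L^2(\pi)}=W$.

Since $\nabla T\succ0$ and $T,\nabla\log\rho\in L^2(\rho)$, cutoff and monotone convergence give $\int\operatorname{tr}\nabla T\,\rho=-\int T\cdot\nabla\rho<\infty$. Thus $\nabla T\in L^1(\rho)$, and likewise $M\in L^1(\pi)$. This justifies the integrations by parts below. In particular,
$$\int\big[\operatorname{tr}(PM)-\langle\nabla f,P\xi\rangle\big]\pi=0. \tag{11}$$

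In $J_P$, integrate by parts, substitute $x=y+\xi(y)$, and add (11). This gives
$$J_P=\int\Big[\operatorname{tr}\big(PM^2(I+M)^{-1}\big)+\langle\nabla f_\rho(y+\xi)-\nabla f(y),P\xi\rangle\Big]\pi. \tag{12}$$
Here $M^2(I+M)^{-1}\succeq0$ and $\|\nabla f_\rho(y+\xi)-\nabla f(y)\|_{L^2(\pi)}\le cW$. Consequently,
$$J_P\ge(1-\delta)J_I-c\,\delta w\qquad\text{if }\delta=\|P-I\|\le1. \tag{13}$$

Define the nonnegative functions
$$p(\mu)=\mu-\log(1+\mu),\qquad q(\mu)=\log(1+\mu)-\frac{\mu}{1+\mu},\qquad\mu>-1 .$$
Both equal $\mu^2/2+O(|\mu|^3)$ near $0$, and $p+q=\mu^2/(1+\mu)$. As in [9], the Jacobian equation $\pi(y)=\rho(y+\xi)\det(I+M)$ and (11) give the first identity below. The second follows from (12).
$$\begin{aligned}E&=\int\big[B(y+\xi,y)+\operatorname{tr}p(M)\big]\pi+U_0,\\ J_I-E&=\int\big[B(y,y+\xi)+\operatorname{tr}q(M)\big]\pi+U_1-U_0 .\end{aligned} \tag{14}$$
Here $U_0$ is the interaction term in (2), and $U_1=\int\langle\nabla(f_\rho-f)(y+\xi),\xi\rangle\pi$.

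We have $|U_0|\le c$ and $|U_1|\le cW$. Thus (14) and (9), with $b<b'<\beta$, prove part (ii).

For part (i) we need a finer expansion. By the fundamental theorem of calculus, both $2U_0$ and $U_1$ are averages of the quantities
$$\iint\xi(y)^T(\nabla_x\nabla_yk)\big(y+s\xi(y),z+s'\xi(z)\big)\,\xi(z)\,\pi(dy)\pi(dz),\qquad s,s'\in[0,1].$$
Each of these differs from $U(\xi)$ by at most $c\iint|\xi(y)|^2|\xi(z)|\,\pi\pi\le cW^3$. Hence $U_0$ and $U_1-U_0$ both equal $\frac12U(\xi)+O(W^3)$.

### A.3 The main estimate

**Lemma 1.** *Let $0<\theta\le1$ and $0<b<\beta$. Every regular $\rho$ with sufficiently small $W$ satisfies*
$$\theta E+(1-\theta)(J_I-E)\ge bw .$$

*Proof.* Put $p_\theta=\theta p+(1-\theta)q$ and $B_\theta(y,\xi)=\theta B(y+\xi,y)+(1-\theta)B(y,y+\xi)$. If the claim fails, there are regular densities with $0<W_i\to0$ and
$$\int\big[B_\theta(y,\xi_i)+\operatorname{tr}p_\theta(M_i)\big]\pi+\tfrac12U(\xi_i)\le\tfrac b2W_i^2+O(W_i^3). \tag{15}$$
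The terms with $B_\theta$ and $U$ are $O(W_i^2)$. Since $\theta>0$, we have $p_\theta(\mu)\ge c^{-1}\min(\mu^2,|\mu|)$. Therefore, with $|\cdot|$ the Frobenius norm,
$$\int\min(|M_i|^2,|M_i|)\,\pi\le cW_i^2. \tag{16}$$
Set $v_i=\xi_i/W_i$, so that $\|v_i\|_{L^2(\pi)}=1$.

*Step 1: the limit field.* Let $N_i=\nabla v_i\,\mathbf 1\{|M_i|\le\sqrt{W_i}\}$. By (16),
$$\|N_i\|_{L^2(\pi)}\le c,\qquad\|\nabla v_i-N_i\|_{L^1(\pi)}\le c\sqrt{W_i}.$$
Thus $v_i$ is bounded in $W^{1,1}(\pi)$. Along a subsequence, $v_i\to v$ almost everywhere and weakly in $L^2(\pi)$, and $N_i\rightharpoonup\nabla v$ in $L^2(\pi)$. So $v\in H^1(\pi)$ has a symmetric gradient, and (10) applies to it.

Since $p_\theta\ge0$ and $p_\theta(\mu)=\mu^2/2+O(|\mu|^3)$,
$$\liminf_i W_i^{-2}\int\operatorname{tr}p_\theta(M_i)\,\pi\ge\tfrac12\liminf_i\|N_i\|^2_{L^2(\pi)}\ge\tfrac12\int|\nabla v|^2\pi. \tag{17}$$
Also $U(v_i)\to U(v)$, because $U$ is the quadratic form of a Hilbert–Schmidt operator on $L^2(\pi)$.

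*Step 2: short displacements do not concentrate.* Fix $b<b'<\beta$ and take $R$ from (9). Define
$$g_i=W_i^{-2}\min(|\xi_i|,R)^2=\min(|v_i|,R/W_i)^2 .$$
Then $g_i\to|v|^2$ almost everywhere. Distinguishing $|M_i|\le1$ from $|M_i|>1$, we find
$$W_i^2|\nabla g_i|\le2\min(|\xi_i|,R)\,|M_i|\le|\xi_i|^2+(1+2R)\min(|M_i|^2,|M_i|).$$
By (16), $g_i$ is bounded in $W^{1,1}(\pi)$. The compact embedding gives $g_i\to|v|^2$ in $L^1(\pi)$.

*Step 3: long displacements see convexity.* Let
$$\psi_i=W_i^{-2}B_\theta(y,\xi_i)-\tfrac{b'}2|v_i|^2 .$$
Where $|\xi_i|\ge R$, we have $\psi_i\ge0$ by (9). Elsewhere $|\psi_i|\le c|v_i|^2=cg_i$. So $\psi_i+cg_i\ge0$ everywhere. By Taylor's formula, $\psi_i\to\frac12v^T(\nabla^2f-b'I)v$ almost everywhere. Fatou's lemma for $\psi_i+cg_i$, together with Step 2, yields
$$\liminf_iW_i^{-2}\int B_\theta(y,\xi_i)\,\pi\ge\frac{b'}2+\frac12\int v^T(\nabla^2f-b'I)v\,\pi. \tag{18}$$

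Divide (15) by $W_i^2$ and use (17), (18) and (10):
$$\frac b2\ge\frac{b'}2+\frac12\Big(\mathcal Q(v)-b'\|v\|^2_{L^2(\pi)}\Big)\ge\frac{b'}2 .$$
This contradicts $b<b'$. ∎

To prove part (i), fix $b<b_1<\beta$ and apply Lemma 1 with $b_1$. The choice $\theta=1$ gives $E\ge b_1w$. The choice $\theta=\varepsilon/4$ gives $(1-\theta)J_I\ge(1-2\theta)E+b_1w\ge0$, and hence $J_I\ge(1-\varepsilon/2)E+b_1w$. Now (13) gives the claim when $r_0$ is small. ∎

## Appendix B. Proof of Proposition 3

We have $\operatorname{tr}\Pi_t(\mathbb R^n)\le2\|P_t\|K_t$ and $\|P_t-I\|\le cW$. By (4), we can choose $r\le r_0/3$ so that $W<2r$ implies
$$\|P_t-I\|\le r_0,\qquad\operatorname{tr}\Pi_t(\mathbb R^n)+W\|F_t\|_{L^2(\rho_t)}\le2(1+\varepsilon)K_t. \tag{19}$$
For the W-AIG flow, (19) always holds. The third inequality in (6) follows from (19) and $|\dot w|\le W\|u_t\|_{L^2(\rho_t)}$.

Let $\omega_\delta(x)\propto\exp(-\sqrt{1+|x/\delta|^2})$ be a probability density. It satisfies $|\nabla\omega_\delta|\le\omega_\delta/\delta$. The density $\rho*\omega_\delta$ is regular, converges to $\rho$ in $W_2$, and has no larger value of $\int\rho\log\rho$. The other terms of $E$ are $W_2$-continuous. So the lower bounds on $E$ in Proposition 2 pass to $\rho_t$, which is the second inequality in (6).

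For the first inequality we extend the second-difference argument of [7], which assumes Lipschitz velocities. We work on a compact subinterval.

*Step 1: mollification.* A bar denotes convolution with $\omega_\delta$ in space and with a smooth probability density supported in $[-\delta^2,\delta^2]$ in time. Then $\bar\rho_t$ is regular and $W_2(\bar\rho_t,\rho_t)\le c\delta$. The equations become
$$\partial_t\bar\rho+\nabla\cdot\bar j=0,\qquad\partial_t\bar j+\nabla\cdot\bar\Pi+\alpha\bar j=\bar\rho Z,\qquad Z=e-P_t(\nabla\log\bar\rho_t+\nabla f_{\bar\rho_t}).$$
Here $\bar\rho e-\overline{\rho F}$ is the time average, over $|s-t|\le\delta^2$, of
$$\int\Big[(P_t-P_s)\nabla\omega_\delta(x-z)+\big(P_t\nabla f_{\bar\rho_t}(x)-P_s\nabla f_{\rho_s}(z)\big)\omega_\delta(x-z)\Big]\rho_s(dz).$$
The integrand is bounded by $c(\delta+|x-z|+\delta^2|z|)\,\omega_\delta(x-z)$. Jensen's inequality therefore gives
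$$\|e_t\|_{L^2(\bar\rho_t)}\le\Big(\overline{\|F\|^2_{L^2(\rho)}}\Big)^{1/2}+c\delta. \tag{20}$$

Put $\tilde u=\bar j/\bar\rho$ and $\Theta=\bar\Pi-\bar\rho\,\tilde u\otimes\tilde u$. By Cauchy–Schwarz, $\Theta\succeq0$ and $(\overline{|j|})^2\le\bar\rho\operatorname{tr}\bar\Pi$. The bound on $\nabla\omega_\delta$ then gives $|\nabla\Theta|\le c\delta^{-1}\operatorname{tr}\bar\Pi$. Thus $\Theta_t\in W^{1,1}(\mathbb R^n)$, uniformly in $t$.

By the superposition principle [1, Theorem 8.2.1], there is a random path with $X_t\sim\bar\rho_t$ and $\dot X_t=\tilde u(t,X_t)$. Since $\tilde u$ is smooth,
$$\ddot X_t+\alpha\dot X_t=\big(Z-\bar\rho^{-1}\nabla\cdot\Theta\big)(t,X_t).$$
In particular, $\mathbb E\int|\ddot X_t|\,dt<\infty$.

*Step 2: second differences.* Let $\sigma$ be a compactly supported probability measure, and let $T_t^\sigma$ be the optimal map from $\bar\rho_t$ to $\sigma$. Put $Y_t=T^\sigma_t(X_t)$ and $\kappa(t)=\mathbb E\langle X_t,Y_t\rangle$. Optimality gives $\kappa(s)\ge\mathbb E\langle X_s,Y_t\rangle$, with equality at $s=t$. Hence $\kappa$ is Lipschitz, $\dot\kappa=\mathbb E\langle\dot X_t,Y_t\rangle$ almost everywhere, and
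$$\kappa(t+s)+\kappa(t-s)-2\kappa(t)\ge\mathbb E\langle X_{t+s}+X_{t-s}-2X_t,\,Y_t\rangle .$$
Divide by $s^2$ and let $s\to0$. The difference quotient of $X$ converges to $\ddot X$ in $L^1(dt\otimes\mathbb P)$, and $Y$ is bounded. So, in distributions,
$$\ddot\kappa+\alpha\dot\kappa\ge\int\langle Z,T^\sigma_t\rangle\bar\rho_t-\int\langle\nabla\cdot\Theta_t,T^\sigma_t\rangle\,dx\ge\int\langle Z,T_t^\sigma\rangle\bar\rho_t .$$
For the last inequality, mollify the bounded map $T_t^\sigma$, integrate by parts, and use $\Theta\succeq0$ and $\nabla T_t^\sigma\succeq0$.

Now let $\sigma\to\pi$ in $W_2$. The optimal maps converge in measure [25, Corollary 5.23]. Their norms also converge, so they converge in $L^2(\bar\rho_t)$. Since $\|Z_t\|_{L^2(\bar\rho_t)}$ is bounded, the inequality $\ddot\kappa+\alpha\dot\kappa\ge\int\langle Z,T_t^\sigma\rangle\bar\rho_t$ persists for $\sigma=\pi$.

*Step 3: conclusion.* Let $S=\frac12\int|x|^2\bar\rho_t$. Testing the equations with cutoffs of $|x|^2/2$ and $x$ gives
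$$\ddot S+\alpha\dot S=\int\operatorname{tr}\bar\Pi+\int\langle Z,x\rangle\bar\rho_t .$$
The function $\tilde w=\frac12W_2^2(\bar\rho_t,\pi)$ equals $S-\kappa$ plus a constant. Therefore
$$\ddot{\tilde w}+\alpha\dot{\tilde w}\le\int\operatorname{tr}\bar\Pi+\sqrt{2\tilde w}\,\|e_t\|_{L^2(\bar\rho_t)}-J_{P_t}(\bar\rho_t).$$
For small $\delta$, Proposition 2 gives $J_{P_t}(\bar\rho_t)\ge(1-\varepsilon)E(\bar\rho_t)+b\tilde w-A$, with $A=0$ or $A=A_0$ in the two cases. Let $\delta\to0$. Then $\tilde w\to w$ uniformly. Lower semicontinuity and Fatou's lemma handle the term $E(\bar\rho_t)$. By (19) and (20), the first two terms contribute at most $2(1+\varepsilon)K$ in the limit. This proves (6). ∎

## Appendix C. Proof of Proposition 5

Suppose the claim fails. After shifting time, there are solutions $\rho^i$ with energy at most $h$ and $\int_0^\ell K^i\,dt\to0$, each having $W\ge r$ somewhere in $[0,\ell]$. The speed bound gives
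$$\sup_{t\le\ell}W_2(\rho^i_t,\sigma_i)\to0,\qquad\sigma_i:=\rho^i_0. \tag{21}$$
It suffices to show that $W_2(\sigma_i,\pi)\to0$ along a subsequence. The second moments are bounded, so we may assume that $\sigma_i\to\sigma$ narrowly.

Let $\zeta\in C_c^\infty(\mathbb R^n;\mathbb R^n)$ or $\zeta(x)=x$. Take $\chi\in C_c^\infty(0,\ell)$ with integral one, and test the momentum equation with $\chi(t)P(\sigma_i)^{-1}\zeta(x)$, using a cutoff in the second case. By (4), the terms containing $j$, $\Pi$ and $F$ tend to zero. By (21), $P(\rho_t^i)P(\sigma_i)^{-1}\to I$ uniformly. Moreover, $\rho\mapsto\int(\nabla\cdot\zeta-\zeta\cdot\nabla f_\rho)\rho$ is $W_2$-Lipschitz on bounded sets. Hence
$$\int(\nabla\cdot\zeta-\zeta\cdot\nabla f_{\sigma_i})\,\sigma_i\to0 .$$

Compactly supported $\zeta$ show that $\sigma$ is critical, so $\sigma=\pi$. For $\zeta(x)=x$, the interaction term has an integrand of linear growth and therefore tends to zero. We obtain
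$$\int x\cdot\nabla f\,\sigma_i\to n=\int x\cdot\nabla f\,\pi .$$
Since $x\cdot\nabla f+c\ge c^{-1}|x|^2$, this convergence makes $|x|^2$ uniformly integrable with respect to the $\sigma_i$. So $\sigma_i\to\pi$ in $W_2$, a contradiction. ∎

## Appendix D. Proof of Proposition 1

We combine a kinetic scheme, in the spirit of [20], with the restarting argument of [12]. Write $\mathcal H(\rho,j)=E(\rho)+\frac12\int|j|^2/\rho$.

*Step 1: the scheme.* Start from any state with finite $\mathcal H$, and fix a step $\tau\le1$. Given $(\rho^l,u^l)$, draw $X_0\sim\rho^l$ and an independent $Z\sim\mathcal N(0,I)$. Put $V_0=u^l(X_0)+Z$ and solve $\dot X=V$, $\dot V=-\nabla f(X)$ up to time $\tau$. Let $\rho^{l+1}$ be the law of $X_\tau$, and let
$$u^{l+1}(x)=e^{-\alpha\tau}\,\mathbb E[V_\tau\mid X_\tau=x].$$
Write $j^l=\rho^lu^l$, $K^l=\frac12\int|u^l|^2\rho^l$ and $\mathcal H^l=\mathcal H(\rho^l,j^l)$.

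The KL divergence of the law of $(X_s,V_s)$ from $\pi\otimes\mathcal N(0,I)$ is conserved and equals $\mathcal H^l$. The divergence of any law from $\mathcal N(0,I)$ is at least half its squared mean. The chain rule for the divergence thus gives $E(\rho^{l+1})+e^{2\alpha\tau}K^{l+1}\le\mathcal H^l$. Hence
$$\mathcal H^{l+1}+2\alpha\tau K^{l+1}\le\mathcal H^l. \tag{22}$$
In particular, all second moments stay bounded.

Define $\Pi^l=\tau^{-1}\int_0^\tau\mathbb E[u^l(X_0)\otimes u^l(X_0)\,\delta_{X_s}]\,ds$. Its total trace is $2K^l$. For smooth compactly supported $\phi$ and $\zeta$,
$$\begin{aligned}\int\phi\,(\rho^{l+1}-\rho^l)&=\tau\int\nabla\phi\cdot j^l+O(\tau^2),\\ \int\zeta\cdot(e^{\alpha\tau}j^{l+1}-j^l)&=\tau\int\nabla\zeta:\Pi^l+\tau\int(\nabla\cdot\zeta-\zeta\cdot\nabla f)\rho^l+O(\tau^2).\end{aligned} \tag{23}$$
The first line is Taylor's formula. The left side of the second equals
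$$\int_0^\tau\mathbb E\big[\nabla\zeta(X_s):V_s\otimes V_s-(\zeta\cdot\nabla f)(X_s)\big]ds .$$
Replace $V_s$ by $V_0$, at a cost $O(\tau)$ in the integrand, and expand $V_0\otimes V_0$. In every term except $u^l\otimes u^l$, replace $X_s$ by $X_0$. This again costs $O(\tau)$, because $|X_s-X_0|\le c\tau(1+|X_0|+|u^l(X_0)|+|Z|)$ and $Z$ is independent of $X_0$. Averaging over $Z$ gives (23).

*Step 2: the limit.* Interpolate piecewise constantly and let $\tau\to0$ along a subsequence. By (23) and the Arzelà–Ascoli argument, $(\rho,j)$ converges weakly at every time to a weakly continuous curve. The measures $\Pi$ and the functions $K$ converge weakly-$*$. The energies converge by Helly's theorem to a nonincreasing function $\hat H$, which we take left-continuous.

By (23), the limit solves (AIG). The matrix measure $\tau^{-1}\int_0^\tau\mathbb E[(1,u^l(X_0))^{\otimes2}\delta_{X_s}]ds$ is positive semidefinite, and its blocks converge to $\rho$, $j$ and $\Pi$. So $\Pi\succeq j\otimes j/\rho$. Lower semicontinuity and (22) give
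$$\hat H\ge E(\rho_t)+\tfrac12\operatorname{tr}\Pi_t(\mathbb R^n)\ \text{ a.e.},\qquad \frac{d}{dt}\hat H\le-\alpha\operatorname{tr}\Pi_t(\mathbb R^n). \tag{24}$$
The defect $D=\hat H-\mathcal H(\rho_t,j_t)$ is nonnegative, upper semicontinuous, and zero at the initial time.

*Step 3: controlling the defect.* Let $\eta_t=\eta e^{-4\alpha t}$ and start from $(\rho_0,0)$. At the first time when $D\ge\eta_t$, restart the construction from the current $(\rho_t,j_t)$, and repeat. Each restart lowers $\hat H$ by at least $\eta_t$, so only finitely many occur in bounded time. The concatenation satisfies (AIG) and (24), with $D\le\eta_t$ almost everywhere.

Set $H=\hat H+\eta_t$ and $K=H-E$. Then
$$2K\ge\operatorname{tr}\Pi_t(\mathbb R^n)\ge\int|j_t|^2/\rho_t\ge2(K-2\eta_t).$$
Therefore $\dot H\le-2\alpha(K-2\eta_t)-4\alpha\eta_t=-2\alpha K$, and $H_0\le E(\rho_0)+\eta$. Continuity in $W_2$ follows from the continuity equation and the bound on kinetic energy. ∎

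## Appendix E. Proof of Theorem 2

By Appendix A.1, $\mathcal L$ has an eigenfunction $\phi_*\in L^2(\pi)$ with eigenvalue $\beta_*$. Brackets below denote the $L^2(\pi)$ inner product. Choose a bounded $g$ with $\int g\,\pi=0$ and $\langle g,\phi_*\rangle\ne0$.

For small $s>0$, Proposition 1 gives a solution $\rho^s$ starting from $(1+sg)\pi$, with zero momentum and $H_0\le cs^2$. Put $g^s_t=\frac2s\big(\sqrt{\rho^s_t/\pi}-1\big)$. Since $\int(\sqrt\rho-\sqrt\pi)^2\le\mathrm{D_{KL}}(\rho\|\pi)$, the assumed bound (5) yields
$$\|g_t^s\|^2_{L^2(\pi)}\le ce^{-\gamma t}.$$
Also $s^{-1}(\rho^s_t/\pi-1)=g^s_t+\frac s4(g^s_t)^2$, and the last term tends to zero in $L^1(\pi)$.

For $\phi\in C_c^\infty$, set $z^s_\phi(t)=s^{-1}\int\phi\,(\rho^s_t-\pi)$. Testing (AIG) with $\phi$ and $\nabla\phi$ gives
$$\ddot z^s_\phi+\alpha\dot z^s_\phi+z^s_{\mathcal L\phi}=s^{-1}\int\nabla^2\phi:\Pi_t=O(s),\qquad z^s_\phi(0)=\langle g,\phi\rangle,\quad\dot z^s_\phi(0)=0 .$$
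We may assume $\gamma>0$. Let $g_t$ be a weak-$*$ limit of $g^s_t$ in $L^\infty(0,\infty;L^2(\pi))$. It obeys the same decay bound, and for almost every $t$,
$$\langle g_t,\phi\rangle=\langle g,\phi\rangle-\int_0^t\frac{1-e^{-\alpha(t-t')}}{\alpha}\,\langle g_{t'},\mathcal L\phi\rangle\,dt' .$$
The space $C_c^\infty$ is a core for $\mathcal L$ [3, Section 3.2], so we may take $\phi=\phi_*$. Then $z(t)=\langle g_t,\phi_*\rangle$ solves
$$\ddot z+\alpha\dot z+\beta_*z=0,\qquad z(0)\ne0,\quad\dot z(0)=0,$$
and $|z(t)|\le ce^{-\gamma t/2}$. These initial values excite the slowest mode of the oscillator, whose decay exponent is $\frac12\big(\alpha-\operatorname{Re}\sqrt{\alpha^2-4\beta_*}\big)$. Hence $\gamma\le\alpha-\operatorname{Re}\sqrt{\alpha^2-4\beta_*}$. The right side is largest at $\alpha=2\sqrt{\beta_*}$, where it equals $2\sqrt{\beta_*}$. ∎
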